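\documentclass{scrartcl}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\pc}{\mathrm{pc}}
\newcommand{\Miss}{\mathrm{Miss}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Turan}{Tur{\'a}n}

\title{On the size of propagation complete formulas for symmetric functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\begin{center}\textbf{Abstract}\end{center}
\bigskip
\small
A CNF formula is \emph{propagation complete} (PC), if after any partial
assignment, unit clause propagation finds all implied literals or detects
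the inconsistency. For every symmetric Boolean function of $n$ variables,
we determine the minimum number of clauses of a PC formula without
auxiliary variables up to an absolute constant factor. The factor tends
to $1$, if all maximal intervals of weights on which the function is false,
except those containing $0$ or $n$, have length tending to infinity.
For the definite Horn function in which any $k$ true variables imply all
the others, the minimum is
$(1+o(1))\max\{\binom nk,\,2\binom nk-\binom n{k+1}\}$ as $n-k\to\infty$,
uniformly in $k$. Under the same assumption, a smallest $(k+1)$-uniform
hypergraph on $n$ vertices in which the link of every $(k-1)$-set connects
all the remaining vertices has $(2+o(1))\binom nk/(k+1)$ hyperedges.
\end{abstract}

\section{Introduction}

A SAT solver uses a CNF formula mainly through unit clause propagation
(UCP), so it matters how much UCP can derive from the formula. The best
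case is a \emph{propagation complete} (PC) formula \cite{BMS12}, on which
UCP derives every literal implied by a partial assignment or detects that
the assignment is inconsistent. The set of all prime implicates of a
function $f$ is PC, but often most of its clauses can be omitted. Finding
a smallest PC formula is NP-hard \cite{BBCGKV13}. We study the number
$\pc(f)$ of its clauses for symmetric functions. Auxiliary variables are
not allowed anywhere in this paper.

Consider first the definite Horn function $f_{n,k}$ of $n$ variables which
says that if $k$ variables are true, then all of them are true. For $k=1$,
the cycle
$$
(\neg x_1\vee x_2)\wedge(\neg x_2\vee x_3)\wedge\ldots\wedge(\neg x_n\vee x_1)
$$
is a PC formula, and it uses $n$ of the $n(n-1)$ prime implicates. In
general, every $k$-set of variables has to be the negative part of a
clause, so $\pc(f_{n,k})\ge\binom nk$. However, the positive literals
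cannot be chosen independently. Suppose that $k=2$ and that
$$
\neg x_1\vee\neg x_2\vee x_3\;,\qquad \neg x_1\vee\neg x_3\vee x_2
$$
are the only clauses with these two negative parts. The assignment
$x_1\wedge\neg x_4$ implies both $\neg x_2$ and $\neg x_3$, but UCP can
derive each of them only after the other one.

Savick\'y \cite{Sav23} used $f_{n,k}$ to show that a formula irredundant
with respect to UCP can be much larger than a smallest formula with the
same propagation. The main step is the bound
$\pc(f_{n,k})=O(\ln n)\binom nk$ for $k=n/2+O(1)$. It is obtained from a
hypergraph with \emph{connected restrictions}, which is built from random
copies of a covering system. The later covering systems of Pikhurko
\cite{Pik25} remove the logarithm, and with the improvement by Gao, Kuang,
Pikhurko, and Wang \cite{GKPW26} the construction gives $24\binom nk$
clauses for these values of $k$.

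We prove that if $n-k\to\infty$, then
$$
\pc(f_{n,k})=(1+o(1))\max\left\{\binom nk,\;2\binom nk-\binom n{k+1}\right\}.
$$
Thus, one clause for each $k$-set is asymptotically enough up to $k=n/2$.
Beyond this point, the obstruction in the example above cannot be avoided,
and it alone determines the answer. We also find the asymptotic size of a
smallest hypergraph with connected restrictions. For $k\le n/2$, the
formulas obtained from such hypergraphs turn out to be asymptotically
twice as large as necessary.

The result on $f_{n,k}$ is a special case of the main theorem, which
applies to all symmetric functions. It gives an explicit lower bound on
$\pc(f)$ which is always tight up to an absolute constant factor. The
bound is asymptotically exact, if the maximal intervals of false weights
not containing $0$ or $n$ are all long.

There are two difficulties. The first is that the clauses with a given
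positive part have to form an almost perfect covering system with blocks
of unbounded size, where the method of R\"odl \cite{R85} does not apply
directly. We divide the variables into a bounded number of regions and
arrange the rounds of the method so that the earlier rounds ignore the
region in which the current round acts. The second difficulty is that a
covering guarantees only one step of UCP, while we need UCP to continue
to the end from every assignment, at almost no additional cost. For this,
we turn the covering into a coloring which allows us to prescribe the part
of the variables in which the next literal is derived. The remaining
cycles, such as the one in the example, are avoided by a separate random
greedy process.

Section~\ref{sec:symmetric} describes the prime implicates of symmetric
functions and the results are stated in Section~\ref{sec:results}.
Section~\ref{sec:characterization} relates propagation to directed graphs
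and proves the lower bound. The covering and the coloring are constructed
in Sections~\ref{sec:covering} and~\ref{sec:lists}, and
Section~\ref{sec:connected} uses them to construct hypergraphs.
Section~\ref{sec:acyclic} deals with the cycles. The formulas are assembled
in Section~\ref{sec:proofs} and Section~\ref{sec:conclusion} lists some
open questions.

\section{Preliminaries}

Throughout the paper, $X$ is a linearly ordered set of $n$ variables. For
a set $x$ and an element $b$, we write $x+b$ and $x-b$ for $x\cup\{b\}$
and $x\setminus\{b\}$.

\subsection{CNF formulas}

We view a formula as a set of clauses, and $|\phi|$ denotes their number.
An implicate of a function $f$ is a clause satisfied by all models of $f$.
It is prime, if it is minimal with this property. A partial assignment is
\emph{consistent} with $f$, if it extends to a model of $f$. By an
\emph{extension} of a partial assignment, we always mean an assignment of
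exactly one more variable.

UCP repeatedly takes an unsatisfied clause with a single unassigned
literal and makes this literal true. It ends either with a falsified
clause or with a \emph{closed} assignment, under which every unsatisfied
clause has at least two unassigned literals. A closed assignment
containing $\alpha$ contains everything that UCP derives from $\alpha$.
Since UCP is sound, the definition of propagation completeness can be put
in the following form.

\begin{definition} \label{def:pc}
A set $\phi$ of implicates of $f$ is a \emph{PC formula} for $f$, if every
closed assignment and all its extensions are consistent with $f$. The
minimum size of such a formula is $\pc(f)$.
\end{definition}

Applied to total assignments, the condition says that $\phi$ represents
$f$. Replacing a clause by a prime implicate contained in it creates no
new closed assignments. Hence, the minimum is attained by a set of prime
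implicates.

\subsection{Covering and {\Turan} numbers}

The covering number $C(n,k+1,k)$ is the least number of $(k+1)$-subsets of
$X$ such that each $k$-subset lies in one of them. Let $r=n-k-1$. The
complements of these sets form a \emph{{\Turan} system}, which is a family
of $r$-sets such that each $(r+1)$-set contains one of them. As in
\cite{Sav23}, define $\mu(n,k)$ by
$$
C(n,k+1,k)=\frac{\mu(n,k)}{k+1}\binom nk=\frac{\mu(n,k)}{r+1}\binom nr\;.
$$
Double counting gives $\mu(n,k)\ge1$. We use the following upper bound.

\begin{theorem}[Theorem 1.1 from \cite{Pik25}] \label{thm:pikhurko}
For all $n>r\ge1$, there is a {\Turan} system of at most
$\frac{6.239}{r+1}\binom nr$ sets of size $r$.
\end{theorem}

The constant was lowered to $4$ in \cite{GKPW26}. Its value is not
important here, since we use the theorem only to repair rare failures.

\section{Gaps of a symmetric function}
\label{sec:symmetric}

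The value of a symmetric function $f$ depends only on the \emph{weight} of
the assignment, which is the number of ones in it.

\begin{definition}
A \emph{gap} of $f$ is a maximal interval $g$ of weights on which $f$ is
false. Its \emph{parameters} are the integers $a,d,c\ge0$ such that
$g=[a,a+d]$ and $a+d+c=n$. The gap is \emph{inner}, if $a,c\ge1$.
The symmetric function whose only gap is $g$ is denoted $f_g$.
\end{definition}

For disjoint $A,C\subseteq X$, let $[A,C]$ be the clause with negative
literals on $A$ and positive literals on $C$. The set
$X\setminus(A\cup C)$ is the \emph{rest} of the clause. If $C=\{b\}$, we
write $[A,b]$ and call $b$ the \emph{head}.

The completions of a partial assignment with $i$ ones and $j$ zeros have
the weights in the interval $[i,n-j]$. The assignment is inconsistent if
and only if this interval lies in a single gap. Hence, the prime
implicates of $f$ are the clauses $[A,C]$ with $|A|=a$ and $|C|=c$ for some
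gap with parameters $(a,d,c)$. We call them the clauses of this gap. Their
number is
$$
P(g)=\frac{n!}{a!\,d!\,c!}
$$
and their rests have size $d$. For $1\le k\le n-1$, the function $f_{n,k}$
has one gap, with parameters $(k,n-k-1,1)$.

\section{The results}
\label{sec:results}

For a gap $g$ with parameters $(a,d,c)$, let
$$
\Lambda(g)=
\begin{cases}
P(g) & \text{if } acd=0,\\[1ex]
\dfrac{P(g)}{d+1} & \text{if } d\ge1 \text{ and } \min\{a,c\}\ge2,\\[2ex]
\dfrac{P(g)}{d+1}\max\left\{1,\,2-\dfrac{d+1}{a+c}\right\}
& \text{if } d\ge1 \text{ and } \min\{a,c\}=1.
\end{cases}
$$

\begin{theorem} \label{thm:main}
There is a sequence $\epsilon_d\ge0$ tending to $0$, such that for every
$n$ and every symmetric function $f$ of $n$ variables
$$
\sum_g\Lambda(g)\;\le\;\pc(f)\;\le\;
\sum_g\Lambda(g)+\sum_{g\text{ inner}}\epsilon_{d(g)}\,\Lambda(g)\;,
$$
where $g$ runs over the gaps of $f$ and $d(g)$ is the parameter $d$ of $g$.
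\end{theorem}

The sequence $\epsilon_d$ depends neither on $n$ nor on $f$. Since it is
bounded, the two bounds always differ at most by an absolute constant
factor.

\begin{corollary} \label{cor:horn}
If $k\ge1$ and $n-k\to\infty$, then uniformly in $k$
$$
\pc(f_{n,k})=(1+o(1))\max\left\{\binom nk,\;2\binom nk-\binom n{k+1}\right\}.
$$
\end{corollary}

For $k=n/2+O(1)$, the irredundant formula from \cite{Sav23} has
$(k+1)\binom{n-1}k$ clauses. By the corollary, it exceeds the minimum by
the factor $(1/4+o(1))n$.

\begin{definition}[\cite{Sav23}]
A $(k+1)$-uniform hypergraph $H$ on $X$ has \emph{connected restrictions},
if for each $(k-1)$-set $B$, the pairs $e\setminus B$ with
$B\subseteq e\in H$ form a connected graph on $X\setminus B$.
\end{definition}

\begin{theorem} \label{thm:connected}
If $k\ge1$ and $n-k\to\infty$, then uniformly in $k$, the minimum size of
a $(k+1)$-uniform hypergraph on $n$ vertices with connected restrictions is
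$$
\frac{2+o(1)}{k+1}\binom nk\;.
$$
\end{theorem}

The \emph{hypergraph formula} $\theta(H)$, see \cite{BBM24}, consists of
the clauses $[e-b,b]$ with $b\in e\in H$. By \cite{Sav23}, it is a PC
formula for $f_{n,k}$ if and only if $H$ has connected restrictions. Hence,
the smallest PC formula of this form has $(2+o(1))\binom nk$ clauses as
$n-k\to\infty$.

\section{A combinatorial characterization}
\label{sec:characterization}

The gaps can be treated separately.

\begin{lemma} \label{lem:union}
If $\phi_g$ is a PC formula for $f_g$ for each gap $g$ of $f$, then the
union of these formulas is a PC formula for $f$.
\end{lemma}

\begin{proof}
An assignment closed for the union is closed for each $\phi_g$. So, the
assignment and its extensions are consistent with each $f_g$. An
assignment inconsistent with $f$ has its interval in a single gap $g$ and
is inconsistent with $f_g$.
\end{proof}

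For $c=1$, the following graphs were introduced in \cite{Sav23}.

\begin{definition}
Let $\phi$ be a set of clauses of an inner gap with parameters $(a,d,c)$.
For disjoint sets $A'$ and $C'$ of sizes $a-1$ and $c-1$, let
$G(\phi,A',C')$ be the directed graph on the remaining $d+2$ variables
which has an edge $h\to b$ whenever $[A'+h,C'+b]\in\phi$.
\end{definition}

If $A'$ is set to $1$ and $C'$ to $0$, then UCP propagates ones along the
edges and zeros against the edges.

\begin{lemma} \label{lem:sufficient}
A set $\phi$ of clauses of an inner gap $g$ is a PC formula for $f_g$, if
\begin{itemize}
\item[(i)] from every assignment with $a$ ones and $c-1$ zeros, UCP sets all
other variables to $1$,
\item[(ii)] from every assignment with $a-1$ ones and $c$ zeros, UCP sets
all other variables to $0$.
\end{itemize}
Condition (i) holds for the assignment with ones on $A$ and zeros on $C'$,
if $G(\phi,A-h,C')$ is strongly connected for some $h\in A$, and similarly
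for (ii). In particular, $\phi$ is PC, if all the graphs $G(\phi,A',C')$
are strongly connected.
\end{lemma}

\begin{proof}
Let $\alpha$ be closed. If it has at least $a$ ones and at least $c-1$
zeros, then by (i) it is a total assignment of weight $a+d+1$, which is a
model. If it has at least $a-1$ ones and at least $c$ zeros, then by (ii)
it is a total assignment of weight $a-1$. Otherwise, neither $\alpha$ nor
any extension has both at least $a$ ones and at least $c$ zeros, so they
are all consistent. The second part follows from the remark preceding the
lemma.
\end{proof}

\begin{proposition} \label{prop:lower}
A PC formula for $f$ consisting of prime implicates contains at least
$\Lambda(g)$ clauses of each gap $g$.
\end{proposition}

\begin{proof}
Let $\phi$ be such a formula. If $c=0$, then the total assignment with ones
exactly on an $a$-set $A$ falsifies no prime implicate except
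$[A,\emptyset]$. So, all clauses of $g$ are needed. The case $a=0$ is
symmetric, and we can assume that $g$ is inner.

Suppose that an assignment is consistent and has an inconsistent
extension. Then it is not closed, so some extension falsifies a clause of
$\phi$. The interval of this extension lies in the gap of the clause.

Apply this to the assignment with ones on an $a$-set $A$ and zeros on a
$(c-1)$-set $C'$. Its inconsistent extensions are those by a zero, and
their interval is $g$. Hence, $\phi$ contains a clause $[A,C'+b]$. There
are $cP(g)/(d+1)$ pairs $(A,C')$ and each clause is obtained from $c$ of
them. This gives the bound $P(g)/(d+1)$.

By symmetry, it remains to consider $c=1$ and $d\ge1$. We have just shown
that each $a$-set $A$ has a head $b$ with $[A,b]\in\phi$. We claim that the
map $A\mapsto A+b$ is injective on the sets with exactly one head.
Otherwise, there are $B$, $b_1$, $b_2$, such that the only head of $B+b_1$
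is $b_2$ and the only head of $B+b_2$ is $b_1$. Set $B$ to $1$, leave $b_1$
and $b_2$ unassigned, and set the other $d$ variables to $0$. This
assignment is consistent. Its inconsistent extensions are $b_1=1$ and
$b_2=1$, with the interval $[a,a+1]\subseteq g$. So, $B+b_1$ or $B+b_2$ has
a head among the zeros, which is a contradiction. Hence, the number of
clauses is at least
$$
2\binom na-\binom n{a+1}=\frac{P(g)}{d+1}\left(2-\frac{d+1}{a+1}\right)
$$
as required.
\end{proof}

We shall choose clauses mainly according to their rests. For a family $F$
of $r$-sets and an $(r+2)$-set $w$, let $\Gamma(F,w)$ be the undirected
graph on $w$ whose edges are the pairs $\{h,b\}$ with $w-h-b\in F$. If
$r=d$ and $\phi$ contains all clauses of the gap with the rest in $F$, then
each graph $G(\phi,A',C')$ contains the corresponding $\Gamma(F,w)$ with
all edges in both directions. Moreover, the complements of the sets in $F$
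form a hypergraph with connected restrictions if and only if all the
graphs $\Gamma(F,w)$ are connected.

\section{Covering almost all sets}
\label{sec:covering}

In this section, we prove the following.

\begin{proposition} \label{prop:approx}
For every $\epsilon>0$, every sufficiently large $s$, and every $n$, there
is a random family $F$ of $(s-1)$-subsets of $X$, such that each
$(s-1)$-set belongs to $F$ with probability at most $(1+\epsilon)/s$ and
each $s$-set contains a member of $F$ with probability at least
$1-\epsilon$.
\end{proposition}

Suppose that $X$ is divided into \emph{regions} $X_1,\ldots,X_m$. The
\emph{profile} of a set $x$ is the vector of the numbers $|x\cap X_j|$. For
$J\subseteq\{1,\ldots,m\}$, let $\one_J$ be its characteristic vector. We
first cover the sets whose profile exceeds a given vector $z$ by one in
exactly $D$ regions.

\begin{lemma} \label{lem:star}
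Fix $m\ge D\ge1$ and $\delta>0$. Let $M\to\infty$ and let $z$ be an integer
vector with all coordinates $(1+o(1))M$. There is a random family $F_z$ of
sets with the profiles $z+\one_W$, $|W|=D-1$, such that
\begin{itemize}
\item each set with such a profile belongs to $F_z$ with probability at
most $(1+\delta+o(1))/(DM)$,
\item each set with a profile $z+\one_J$, $|J|=D$, contains no member of
$F_z$ with probability at most $\mathrm{e}^{-\delta D}+o(1)$.
\end{itemize}
The error terms are uniform in the sets and do not depend on $X$.
\end{lemma}

The construction has $D$ rounds. A set to be covered gets an ordering of
$J$, and round $i$ tries to delete an element from its $i$-th region in
this ordering. The outcome of the first $i-1$ rounds does not depend on the
contents of that region. So, although a candidate for $F_z$ covers many
sets, only a bounded number of events decide whether all of them are still
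uncovered.

\begin{proof}
A \emph{core} is a set which is empty in exactly $D$ regions and has $z_j$
elements in every other region $X_j$. A \emph{key} is defined in the same
way with $D-1$ empty regions. Let
$$
\pi_i=\frac{\mathrm{e}^{-\delta i}}{D!}\;,\qquad
\lambda_i=\frac{\delta}{\pi_{i-1}^{m-D}}\;.
$$
For each core $u$, choose a uniformly random ordering $\sigma(u)$ of its
empty regions. For $i=1,\ldots,D$, \emph{select} each key in round $i$ with
probability $\lambda_i/M$. All these choices are independent.

We define two kinds of events by induction on $i$. In both of them, $y_l$
is a subset of the $l$-th region of the given ordering, and if this region
is $X_j$, then $|y_l|=z_j+1$. For a core $u$ and an ordering $\omega$ of
its empty regions, let $E_0(u,\omega)$ be the event $\sigma(u)=\omega$.
\begin{itemize}
\item For a key $v$ and an ordering $\omega'$ of its empty regions,
$B_i(v,\omega',y_1,\ldots,y_{i-1})$ is the event that $v$ is selected in
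round $i$ and $E_{i-1}(v\setminus X_j,\omega_j,y_1,\ldots,y_{i-1})$ holds
for each of the $m-D+1$ regions $X_j$ meeting $v$. Here, $\omega_j$ is
$\omega'$ with $j$ inserted at position $i$.
\item $E_i(u,\omega,y_1,\ldots,y_i)$ is the event that
$E_{i-1}(u,\omega,y_1,\ldots,y_{i-1})$ holds and
$B_i(u\cup(y_i-b),\omega',y_1,\ldots,y_{i-1})$ holds for no $b\in y_i$.
Here, $\omega'$ is $\omega$ without its $i$-th entry.
\end{itemize}
Let $e$ have a profile $z+\one_W$ and let $v$ be the part of $e$ outside
the regions in $W$. We put $e$ into $F_z$, if
$B_i(v,\omega',y_1,\ldots,y_{i-1})$ holds for some $i$ and some ordering
$\omega'$ of $W$, where $y_l$ is the part of $e$ in the $l$-th region of
$\omega'$.

\medskip\noindent\emph{Claim.}
Fix regions $j_1,\ldots,j_i$ and sets $y_1,\ldots,y_i$ in them. Take a
bounded number of distinct cores, each with an ordering beginning with
$j_1,\ldots,j_i$. The joint distribution of the corresponding events $E_i$
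differs by $o(1)$ from that of independent events of probability $\pi_i$.

\medskip
For $i=0$, this holds exactly. Let $i\ge1$ and reveal which of the keys
$u\cup(y_i-b)$ are selected in round $i$, where $u$ is one of the given
cores and $b\in y_i$. These keys are distinct. So, the numbers of the
selected keys for the individual cores are independent and tend to the
Poisson distribution with mean $\lambda_i$. With probability $1-O(1/M)$, no
element $b$ is selected together with two different cores.

Condition on an outcome with this property and with a bounded number of
selected keys. This does not affect the events $E_{i-1}$, since they depend
only on $\sigma$ and on the earlier rounds. The events $E_i$ are now
determined by the events $E_{i-1}$ for the given cores $u$ and for the
cores
$$
(u\cup(y_i-b))\setminus X_j\;,
$$
where $u\cup(y_i-b)$ is selected and $X_j$ is one of the $m-D$ regions
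meeting $u$. All these cores are distinct. Indeed, the given cores are
empty in the region $j_i$. For a new core, this region determines $b$ and
hence $u$, and the set of the empty regions then determines $j$. All the
orderings begin with $j_1,\ldots,j_{i-1}$, so the induction hypothesis
applies. The event $E_i$ holds for $u$, if $E_{i-1}$ holds for $u$ and none
of its selected keys has all its $m-D$ new events true. In the limit, the
events $E_i$ are therefore independent and have probability
$\pi_{i-1}\exp(-\lambda_i\pi_{i-1}^{m-D})=\pi_i$. This proves the claim.

The $m-D+1$ cores in the definition of $B_i$ are distinct. By the claim,
$$
\Pr[e\in F_z]\le(1+o(1))\sum_{i=1}^D(D-1)!\,\frac{\lambda_i}M\,\pi_{i-1}^{m-D+1}
=\frac{1+o(1)}{DM}\sum_{i=1}^D\delta\,\mathrm{e}^{-\delta(i-1)}
$$
and the last sum is at most $\delta/(1-\mathrm{e}^{-\delta})\le1+\delta$.

Finally, let $x$ have a profile $z+\one_J$ and let $u$ be its part outside
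the regions in $J$. For an ordering $\omega$ of $J$, consider the events
$E_i$ in which $y_l$ is the part of $x$ in the $l$-th region of $\omega$.
For $\omega=\sigma(u)$, the event $E_0$ holds. If $E_D$ does not, then
$B_i(u\cup(y_i-b),\omega',y_1,\ldots,y_{i-1})$ holds for some $i$ and $b$,
which implies $x-b\in F_z$. Summing over $\omega$, the set $x$ is uncovered
with probability at most $D!\,\pi_D+o(1)$.
\end{proof}

It remains to choose vectors $z$ so that almost every profile has the form
$z+\one_J$ for approximately one of them, and with $J$ large. We use
linear dependencies among random vectors. Linear dependence over finite
fields was applied to a different {\Turan} problem in \cite{EIL24}.

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $\delta=\epsilon/2$, let $q$ be a large prime, and let
$m=\lceil q^{3/2}\rceil$ and $M=s/m$. Assign the elements of $X$ to $m$
regions independently and uniformly. Choose independent uniformly random
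vectors $\xi_{j,l}\in\mathbb{F}_q^{s-1}$ for $j\le m$ and $l\le s$. A
\emph{dependency} of a profile $z$ with positive coordinates is a nonzero
vector of coefficients $(\alpha_{j,l})_{l\le z_j}$ with
$\sum\alpha_{j,l}\,\xi_{j,l}=0$. Its \emph{top coefficients} are
$\alpha_{j,z_j}$ for $j=1,\ldots,m$.

Call $z$ a \emph{center}, if $|z_j-M|\le s^{2/3}$ for all $j$, the number
$D=s-\sum_jz_j$ is between $1$ and $m$, and $z$ has a dependency with all
top coefficients nonzero. Let $F$ be the union of the families $F_z$ over
all centers, constructed using independent random choices. Let $Z$ have the
binomial distribution with parameters $m$ and $1/q$.

Consider an $(s-1)$-set $e$ with profile $z'$. If $z'-\one_W$ is a center,
then $z'$ has at least $q-1$ dependencies whose top coefficients vanish
exactly on $W$. Each nonzero vector in $\mathbb{F}_q^{s-1}$ is a dependency
of $z'$ with probability $q^{-(s-1)}$. So, $z'-\one_W$ is a center with
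probability at most $q^{-|W|}(1-1/q)^{m-|W|}/(q-1)$. By
Lemma~\ref{lem:star} and the inequality $\E\,(Z+1)^{-1}\le q/(m+1)$,
$$
\Pr[e\in F]\le\frac{1+\delta+o(1)}{(q-1)M}\;\E\,\frac1{Z+1}
\le\frac q{q-1}\cdot\frac{1+\delta+o(1)}s\;.
$$

Now, consider an $s$-set $x$. With probability $1-o(1)$, all coordinates of
its profile $z'$ are within $s^{2/3}-1$ of $M$. Since any $s$ vectors in
$\mathbb{F}_q^{s-1}$ are dependent, we can pick a uniformly random
dependency of $z'$. The distribution of the $s$-tuple of vectors is
invariant under invertible $s\times s$ matrices, so this dependency is
uniformly distributed over the nonzero vectors of $\mathbb{F}_q^s$. Let $J$
be the set of the regions where its top coefficient vanishes. Up to an
error $o(1)$, the size $|J|$ is distributed as $Z$. With probability at
least $1-m/q^2-o(1)$, there is no region in which the last two coefficients
both vanish. In this case, $z'-\one_J$ is a center unless $J=\emptyset$.
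Hence, $x$ is uncovered with probability at most
$$
\frac m{q^2}+\E\,\mathrm{e}^{-\delta Z}+o(1)\le
\frac m{q^2}+\exp\left(-(1-\mathrm{e}^{-\delta})\frac mq\right)+o(1)\;.
$$
Both estimates are as required, if first $q$ and then $s$ is large enough.
\end{proof}

\section{Colorings with prescribed deletions}
\label{sec:lists}

For a coloring $\chi$ of the subsets of $X$ by $\Z_N$, let $\Miss(x)$ be
the set of the colors which do not occur as $\chi(x-h)$ for any $h\in x$.

\begin{lemma} \label{lem:coloring}
For every $\epsilon>0$, every sufficiently large $N$, and every $n$, there
is a random coloring $\chi$, such that $\E\,|\Miss(x)|\le\epsilon N$ for
each set $x$ whose size is within $N^{2/3}$ of $N$.
\end{lemma}

\begin{proof}
Let $\eta=\epsilon/9$ and $K=\lceil1/\eta\rceil$. For each $s\ge N/2$, take
a family $F_s$ from Proposition~\ref{prop:approx} with the parameter
$\eta$. For each $s$-set $u$, choose an element $\ell(u)\in u$ such that
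$u-\ell(u)\in F_s$, or an arbitrary one if this is not possible.
Independently, give every element of $X$ a uniformly random class in
$\{0,\ldots,K-1\}$. For $b\in u$, let $\nu(u,b)$ be the class of $b$ plus
$K$ times the number of the smaller elements of $u$ in this class. Define
$\chi(u)=\nu(u,\ell(u))\bmod N$. The sets of size less than $N/2$ are
colored arbitrarily.

Let $|x|=s+1$. Suppose that $\Gamma(F_s,x)$ has $e_0$ edges, $v_1$ isolated
vertices, and $v_2$ vertices in components of size two. A component with
$v\ge3$ vertices has at least $2v/3$ edges, which implies
$v_2\ge4(|x|-v_1)-6e_0$. We have $\E\,e_0\le(1+\eta)|x|/2$ and
$\E\,v_1\le\eta|x|$, so $\E\,v_2\ge(1-7\eta)|x|$.

If $\{h,b\}$ is a component, then $\ell(x-h)=b$. If, moreover, $h$ and $b$
have different classes, then $\chi(x-h)=\nu(x,b)\bmod N$. The numbers
$\nu(x,b)$ for $b\in x$ are distinct and nonnegative. Since the sizes of
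the classes in $x$ are concentrated around $N/K$, the expected number of
those which are at least $N$ is $o(N)$. Hence, the expected number of the
colors which occur is at least $(1-7\eta)(1-1/K)N-o(N)\ge(1-\epsilon)N$.
\end{proof}

The following notation is used in the rest of the paper, except
Section~\ref{sec:acyclic}. Fix $0<\epsilon\le1/3$ and an integer $p\ge1$,
and let $r\le n$ be sufficiently large depending on $\epsilon$ and $p$. Let
$$
N=\lceil(1-\epsilon)r/p\rceil\;,\qquad R=\lceil\epsilon r/p\rceil\;.
$$
Each variable $b$ has one of $p$ \emph{types} $t(b)$. For a set $x$, a type
$j$, and a set of types $T$, let $x_j$ and $x_T$ be the sets of the
elements of $x$ of type $j$ and of a type in $T$, respectively. An $r$-set
$e$ is \emph{balanced}, if $|e_j|$ is within $r^{3/5}$ of $r/p$ for every
$j$.

We assign to each set a list of colors, which usually has one element. Any
color can be obtained by deleting an element of any prescribed type.

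\begin{proposition} \label{prop:lists}
For every assignment of the types and every nonempty set of types $T$,
there is a random map $S_T$ from the subsets of $X$ to nonempty subsets of
$\Z_N$, such that
\begin{itemize}
\item[(a)] $S_T(x)$ depends only on $x_T$,
\item[(b)] if $j\in T$ and $|x_j|\ge R$, then
$\bigcup_{b\in x_j}S_T(x-b)=\Z_N$,
\item[(c)] $\E\,|S_T(e)|\le1+\epsilon$ for every balanced $r$-set $e$.
\end{itemize}
\end{proposition}

Properties (a) and (b) hold for every outcome. To obtain (b) without
exceptions, we reserve a short final segment of each type for repairs. This
device comes from the recursive constructions in \cite{CEK02,KSV03,Pik25}.

\begin{proof}
Take $\chi$ from Lemma~\ref{lem:coloring} with the parameter
$\epsilon^2/(7p)$. Independently, let $F$ be a randomly permuted {\Turan}
system of $(R-1)$-sets from Theorem~\ref{thm:pikhurko}. A given $(R-1)$-set
belongs to $F$ with probability at most $7/R$. Let $u^{(l)}$ denote the set
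$u$ without its last $l$ elements, or the empty set if $|u|<l$. The list
$S_T(e)$ consists of the color
$$
\sum_{i\in T}\chi\bigl(e_i^{(R)}\bigr)
$$
and, for each $j\in T$ such that the last $R-1$ elements of $e_j$ form a
member of $F$, of the colors in
$$
\sum_{i\in T-j}\chi\bigl(e_i^{(R)}\bigr)+\Miss\bigl(e_j^{(R-1)}\bigr)\;.
$$
Property (a) is clear. For (b), let $u=x_j^{(R)}$ and
$\gamma=\sum_{i\in T-j}\chi(x_i^{(R)})$. Deleting $b\in u$ gives the color
$\gamma+\chi(u-b)$. Among the last $R$ elements of $x_j$, there is one
whose deletion leaves a member of $F$, and this gives all the colors in
$\gamma+\Miss(u)$. If $e$ is balanced, then the size of $e_j^{(R-1)}$ is
within $N^{2/3}$ of $N$. Hence,
$$
\E\,|S_T(e)|\le1+p\cdot\frac7R\cdot\frac{\epsilon^2N}{7p}\le1+\epsilon
$$
which is (c).
\end{proof}

We write $S$ for $S_T$, if $T$ is the set of all types. From now on, $\tau$
is a uniformly random element of $\Z_N$, independent of the types and the
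lists. By (c), for a balanced set $e$,
\begin{equation} \label{eq:tau}
\Pr[\tau\in S_T(e)]\le\frac{1+\epsilon}N\le(1+3\epsilon)\frac pr\;.
\end{equation}
For $p=1$, the $r$-sets $e$ with $\tau\in S(e)$ form a {\Turan} system. So,
this special case gives $\mu(n,k)\to1$ as $n-k\to\infty$, which is asked
about at the end of \cite{Pik25}. For connectivity and propagation, we need
$p$ to be large.

\section{Hypergraphs with connected restrictions}
\label{sec:connected}

From now on, the types of the variables are chosen independently and
uniformly at random, and the lists are chosen afterwards. The constants in
the $O$-notation in this section and in Section~\ref{sec:proofs} are
absolute. An $(r+2)$-set is \emph{rich}, if it has more than $R$ elements
of every type. We first connect two of the types at a negligible cost.

\begin{lemma} \label{lem:hub}
Let $p\ge5$ and let $T_1$, $T_2$ be disjoint sets of
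$p'=\lfloor(p-1)/2\rfloor$ types. There is a random family $F_0$ of
$r$-sets with the following properties. It contains all unbalanced
$r$-sets, and a given $r$-set belongs to it with probability $O(1/(pr))$.
If an $(r+2)$-set $w$ is not rich, then $\Gamma(F_0,w)$ is complete. If $w$
is rich, then there are $j_1\in T_1$ and $j_2\in T_2$, such that
$w_{j_1}\cup w_{j_2}$ induces a connected subgraph of $\Gamma(F_0,w)$.
\end{lemma}

\begin{proof}
For $i=1,2$, number the types in $T_i$ by the elements of $\Z_{p'}$. Let
$s_i(e)$ be the sum of these numbers over the elements of $e_{T_i}$, and
choose $\sigma_i\in\Z_{p'}$ uniformly at random. Let $F_0$ consist of the
unbalanced $r$-sets and of the $r$-sets $e$ with
$$
s_1(e)=\sigma_1\;,\qquad s_2(e)=\sigma_2\;,\qquad
\tau\in S_{T_1}(e)\cup S_{T_2}(e)\;.
$$
By Hoeffding's inequality, a set is unbalanced with probability at most
$2p\exp(-2r^{1/5})$. Together with (\ref{eq:tau}), this gives the bound on
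the probability. If $w$ is not rich, then all its $r$-subsets are
unbalanced.

If $w$ is rich, let $j_i\in T_i$ be the type with the number
$s_i(w)-\sigma_i$. By Proposition~\ref{prop:lists}(b), there is
$h\in w_{j_1}$ with $\tau\in S_{T_1}(w-h)$. By (a), this list is equal to
$S_{T_1}(w-h-b)$ for every $b\in w_{j_2}$. So, $h$ is adjacent to all of
$w_{j_2}$. In the same way, some vertex of $w_{j_2}$ is adjacent to all of
$w_{j_1}$.
\end{proof}

We call $w_{j_1}\cup w_{j_2}$ the \emph{hub} of $w$. If the types are
residues, then $t(x)$ denotes the sum of the types of the elements of $x$.

\begin{proof}[Proof of Theorem~\ref{thm:connected}]
Each of the $\binom n{k-1}$ graphs needs at least $n-k$ edges, and a
hyperedge contributes to $\binom{k+1}2$ of them. So, the number of the
hyperedges is at least
$$
\frac{2(n-k)}{n-k+1}\cdot\frac1{k+1}\binom nk\;.
$$

For the upper bound, let $r=n-k-1$ and use the types $\Z_p$ with
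$p\ge\max\{5,1/\epsilon\}$. Choose $\sigma\in\Z_p$ uniformly at random. Let
$F$ consist of $F_0$ and of the $r$-sets $e$ with $\tau\in S(e)$ and
$t(e)\in\{\sigma,\sigma+1\}$. By (\ref{eq:tau}) and Lemma~\ref{lem:hub},
$$
\E\,|F|\le\frac{2+O(\epsilon)}{r+1}\binom nr
=\frac{2+O(\epsilon)}{k+1}\binom nk\;.
$$
Let $w$ be rich and let $h\in w$ have type $i$. By
Proposition~\ref{prop:lists}(b) applied to $w-h$, the vertex $h$ has in
$\Gamma(F,w)$ a neighbor of type $t(w)-\sigma-1-i$ and a neighbor of type
$t(w)-\sigma-i$. A step of the first kind followed by a step of the second
kind leads from type $i$ to type $i+1$. Repeating this, we reach the hub.
Hence, all the graphs $\Gamma(F,w)$ are connected and the complements of
the members of $F$ form the required hypergraph.
\end{proof}

\section{Acyclic choice of heads}
\label{sec:acyclic}

In the Horn case, the types cannot prevent all cycles. There will be one
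type inside which the implications have to be controlled individually. In
this section, we prepare the tool for it.

Let $|Y|=a+m$. An \emph{arrow} is a pair $(A,b)$, where $A$ is an
$a$-subset of $Y$, called the \emph{body}, and $b\in Y\setminus A$ is the
head. A set $M$ of arrows is \emph{acyclic}, if for each $(a-1)$-set $B$,
the edges $h\to b$ with $(B+h,b)\in M$ form no directed cycle.

\begin{proposition} \label{prop:acyclic}
For every $\epsilon>0$, every sufficiently large $N$, every $m$ with
$N\le m\le2N$, and every $a\ge0$, there are pairwise disjoint acyclic sets
$M_\gamma$, $\gamma\in\Z_N$, such that each of them contains at most one
arrow with a given body and
$$
\sum_\gamma|M_\gamma|\ge
\left(\min\left\{1,\frac m{a+1}\right\}-\epsilon\right)N\binom{a+m}a\;.
$$
\end{proposition}

We exclude short cycles by a random greedy process, analyzed by the
branching process method of Spencer \cite{Spe95}. Almost perfect matchings
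avoiding configurations of bounded size are studied in general in
\cite{DP22,GJKKL24}. We also have to remove cycles of unbounded length. For
this, we use that the running time of the process does not depend on the
length of the excluded cycles.

\begin{proof}
If $a\ge m/\epsilon$, the statement is trivial. If $a\le\epsilon m$, choose
distinct elements $b_\gamma\in Y$ and let $M_\gamma$ consist of all arrows
with the head $b_\gamma$. These sets are acyclic, since all edges enter
$b_\gamma$, and each of them uses a fraction $m/(a+m)\ge1-\epsilon$ of the
bodies. By compactness, it remains to consider a sequence of parameters
with $N\to\infty$, $N/m\to\beta\le1$, and
$a/m\to\alpha\in[\epsilon,1/\epsilon]$. Assume $\epsilon<1$, let
$\eta=\epsilon/4$ and $T=\eta^{-3}\mathrm{e}^{1/\eta}$, and fix $L\ge3$
such that $2T(1-\eta)^L\le\epsilon\eta$.

\medskip\noindent\emph{The process.}
A \emph{triple} $(A,b,\gamma)$ is an arrow with a color. It uses three
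\emph{resources}
$$
(A,\gamma)\;,\qquad(A,b)\;,\qquad(A+b,\gamma)\;,
$$
which belong to $m$, $N$, and $a+1$ triples, respectively. An
\emph{$l$-cycle} is a set of triples $(B+v_i,v_{i+1},\gamma)$, $i\in\Z_l$,
where the elements $v_i$ are distinct. The two triples of a $2$-cycle share
a resource. Call an $l$-cycle \emph{short}, if $3\le l\le L$.

Give the triples independent exponentially distributed birth times with
mean $m$. Process the triples born before time $T$ in the order of their
birth. Accept a triple, unless it shares a resource with an accepted triple
or completes a short cycle of accepted triples. In the end, all cycles of
accepted triples are longer than $L$.

\medskip\noindent\emph{The history of a triple.}
Condition on a triple $(A,b,\gamma)$ being born at time $t\le T$. Its
acceptance is determined by its \emph{history}. This consists of the
earlier triples sharing a resource with it, of the short cycles through it
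whose other triples are all earlier, and recursively of the histories of
all these triples.

A triple sharing a given resource is specified by one parameter, which is
its head or its color. An $l$-cycle through $(A,b,\gamma)$ is specified by
$l-1$ parameters, namely $v_1\in A$ and $v_3,\ldots,v_l\notin A$, where
$B=A-v_1$ and $v_2=b$. There are $(\alpha+o(1))m^{l-1}$ such cycles. In all
cases, there is one parameter with $\Theta(m)$ values for each new triple,
and each new triple is born in time with probability $O(1/m)$.

Consider a part of the history of bounded size. Call a color \emph{used},
if it occurs in a known triple. Call an element used, if it is a known head
or if two known bodies differ in it. There are boundedly many used values,
so the expected number of the continuations with a used parameter is
$O(1/m)$. An unused element lies in all known bodies or in none of them. If
all parameters are unused, no unintended conflict arises:
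\begin{itemize}
\item A triple with an unused color shares only the resource $(A,b)$ with
the known triples and forms no cycle with them.
\item For a triple $(A,b',\gamma)$ with $b'$ unused, the other two resources
are new. In a cycle, the next body would contain $b'$.
\item For a triple $(A+b-b',b',\gamma)$ with $b'$ unused, the body misses
$b'$, so the other two resources are new. In a short cycle, another body
would also miss $b'$.
\item For a new cycle, all new bodies miss $v_1$. The sets in their
resources miss $v_1$ as well, except $A+v_l$, which contains the unused
element $v_l$. So, the resources are new. Any short cycle containing a new
triple has at most one body containing $v_1$. Hence, it has at least two
new triples and the same set $B$. It consists of a part of the new path and
of one known edge leaving $v_1$. The head of this edge is used, so it is
$b$ and the two cycles coincide.
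\end{itemize}
It follows, by computing factorial moments, that the history up to any
fixed depth converges to a tree with independent Poisson branching. The
triples using the three resources are born at rates $1$, $\beta$, and
$\alpha$. The birth times of the other triples of the $l$-cycles form a
Poisson process of intensity $\alpha$ on $[0,t]^{l-1}$. The times decrease
along each branch, so the expected number of nodes at depth $h$ is at most
$K^h/h!$ for a constant $K$. Hence, the tree is almost surely finite and
the probability of acceptance has a limit $\vartheta(t)$.

\medskip\noindent\emph{The number of accepted triples.}
Let $\rho(t)=\int_0^t\vartheta$. A resource is used by at most one accepted
triple, so the probability that it is taken at time $t$ is the expected
number of such triples. For the three resources, this tends to $\rho(t)$,
$\beta\rho(t)$, and $\alpha\rho(t)$. In the tree, the number of the
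$l$-cycles through the root with all other triples accepted has the Poisson
distribution with mean $\alpha\rho(t)^{l-1}$. Since the subtrees of the
root are independent,
$$
\rho'=\vartheta=(1-\rho)(1-\beta\rho)(1-\alpha\rho)
\exp\left(-\alpha\sum_{l=3}^L\rho^{l-1}\right).
$$
As long as $\rho\le(1-\eta)\min\{1,1/\alpha\}$, the right-hand side is at
least $\eta^3\mathrm{e}^{-1/\eta}=1/T$. Therefore,
$\rho(T)\ge\min\{1,1/\alpha\}-\eta$. The expected number of accepted
triples is $(\rho(T)+o(1))Q$, where $Q=N\binom{a+m}a$.

\medskip\noindent\emph{Long cycles.}
Fix $B$ and $\gamma$. At any time, the accepted triples define a graph on
the $m+1$ elements of $Y\setminus B$ with all out-degrees at most $1$. A
new edge $h\to b$ closes a cycle only if $h$ is the last vertex of the walk
starting in $b$. So, at any time at most $m+1$ triples can create a cycle
in this graph, and each of them is born at rate $1/m$. The expected number
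of cycles at time $T$ is therefore at most $2T$.

Delete each accepted triple independently with probability $\eta$, and then
delete one triple from each remaining cycle. There are
$Qa/(m+1)\le Q/\epsilon$ pairs $(B,\gamma)$. By the choice of $L$, the
expected total number of deleted triples is at most $2\eta Q$. The
remaining triples define sets $M_\gamma$ with the required structure, and
their expected number is at least $(\min\{1,1/\alpha\}-3\eta-o(1))Q$.
\end{proof}

\section{Proof of the results}
\label{sec:proofs}

We construct a PC formula for $f_g$, where $g$ is an inner gap with
parameters $(a,d,c)$. We use the notation of Sections~\ref{sec:lists}
and~\ref{sec:connected} with $r=d$, and $I$ denotes the rest of the clause
under consideration.

\begin{proposition} \label{prop:general}
If $a,c\ge2$, then $\pc(f_g)\le(1+o(1))P(g)/(d+1)$ as $d\to\infty$,
uniformly in $a$ and $c$.
\end{proposition}

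\begin{proof}
Use the types $\Z_p$ for a prime $p\ge\max\{5,1/\epsilon\}$. Call a set
\emph{pure}, if all its elements have the same type. Let $\phi$ consist of
the clauses $[A,C]$ of $g$ satisfying one of the following.
\begin{enumerate}
\item $I\in F_0$.
\item $\tau\in S(I)$ and $t(A)=t(C)$.
\item $\tau\in S(I)$, $t(A)=t(C)+1$, and $A$ or $C$ is pure.
\end{enumerate}
The conditions on the types in 2 and 3 have probability $1/p$ and at most
$2/p^2$, respectively. By (\ref{eq:tau}) and Lemma~\ref{lem:hub},
$\E\,|\phi|\le(1+O(\epsilon))P(g)/(d+1)$.

We claim that $G(\phi,A',C')$ is strongly connected whenever
$\gamma=t(A')-t(C')$ is nonzero. Let $w$ be its vertex set. If $w$ is not
rich, the graph is complete. Otherwise, by
Proposition~\ref{prop:lists}(b), every vertex of type $i$ has an edge to
type $i+\gamma$ and an edge from type $i-\gamma$. Since $p$ is a prime,
every vertex can reach the hub and can be reached from it. The hub is
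strongly connected, which proves the claim.

Let us verify condition (i) of Lemma~\ref{lem:sufficient} for ones on $A$
and zeros on $C'$. If $A$ is not pure, then $t(A-h)\ne t(C')$ for some
$h\in A$ and the claim applies. Let $A$ be pure and let $x$ be the set of
the unassigned variables. If $|x_j|<R$ for some $j$, then all the sets
$x-b$ are unbalanced and the clauses of kind 1 set all of $x$ to $1$.
Otherwise, the clauses of kinds 2 and 3 set to $1$ two variables of
different types. One of them differs in type from $A$. Since $a\ge2$,
exchanging it for an element of $A$ gives a set of $a$ true variables which
is not pure, and we are in the previous case. Condition (ii) is verified in
the same way using $c\ge2$.
\end{proof}

If $c=1$, we cannot avoid the graphs with $\gamma=0$, since each of the
graphs is needed to propagate zeros. We replace the translation
$i\mapsto i+\gamma$ by an affine map with one fixed point and one long
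cycle, and use Proposition~\ref{prop:acyclic} at the fixed point. The
multipliers come from the following theorem.

\begin{theorem}[Carlitz \cite{Car56}] \label{thm:carlitz}
For every $L$ and every sufficiently large prime $q$, there are $L$
consecutive integers which are primitive roots modulo $q$.
\end{theorem}

\begin{proposition} \label{prop:horn}
If $d=n-k-1\to\infty$, then uniformly in $k\ge1$
$$
\pc(f_{n,k})\le\left(2-\min\left\{1,\frac{d+1}{k+1}\right\}+o(1)\right)\binom nk\;.
$$
\end{proposition}

\begin{proof}
Let $H$ be a smallest hypergraph with connected restrictions. By
Theorem~\ref{thm:connected}, $\theta(H)$ has $(2+o(1))\binom nk$ clauses.
If $k\ge d/\epsilon$, this is the required bound up to
$O(\epsilon)\binom nk$. So, assume $k<d/\epsilon$.

\medskip\noindent\emph{The construction.}
Let $L=\lceil1/\epsilon\rceil$. By Theorem~\ref{thm:carlitz}, choose a prime
$q\ge\max\{5,L\}$ and an integer $\zeta$, such that
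$\zeta,\zeta-1,\ldots,\zeta-L+1$ are primitive roots modulo $q$. We use
$p=q+1$ types, namely the elements of $\Z_q$ and a \emph{spare} type $*$,
which contributes $0$ to the sums $t(x)$. In Lemma~\ref{lem:hub}, take
$T_1,T_2\subseteq\Z_q$. Choose $\ell_0\in\{0,\ldots,L-1\}$ and
$\sigma\in\Z_q$ uniformly at random. For a set $A$, let
$$
\ell(A)=(|A_*|+\ell_0)\bmod L\;,\qquad
j(A)=\frac{t(A)}{\zeta-\ell(A)}\in\Z_q\;.
$$
Let $S_{-j}$ denote $S_T$, where $T$ consists of all types except $j$.

For each $j\in\Z_q$ and each size $a'$ of the body, consider the arrows on
$Y=X_j$ and let $m=|X_j|-a'$. If $N\le m\le2N$, take the sets $M_\gamma$
from Proposition~\ref{prop:acyclic} and apply an independent random
permutation of $X_j$ to them. Otherwise, let these sets be empty. Choose a
coloring $\kappa$ of all the arrows by $\Z_N$, such that the arrows in
$M_\gamma$ have color $\gamma$ and, if $m\ge N$, every body has arrows of
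all colors. This is possible, since a body has $m$ arrows and occurs at
most once in each $M_\gamma$.

For a $k$-set $A$ with $j=j(A)$, let $\gamma(A)=\gamma_0-\tau$, where
$\gamma_0$ is the least color in $S_{-j}(X\setminus A)$. Call $A$
\emph{served}, if $A_j$ is the body of an arrow in $M_{\gamma(A)}$. Let
$\phi$ consist of the following clauses $[A,b]$.
\begin{enumerate}
\item The clauses with $I\in F_0$.
\item The clauses with $t(b)=j$ and $\kappa(A_j,b)+\tau\in S_{-j}(I)$,
where $j=j(A)$.
\item For each set $A$ which is not served, one clause with
$t(b)=j(A)+1$, if there is any.
\item The clauses with $t(b)=*$, $\tau\in S(I)$, and
$t(I)\in\{\sigma,\sigma+1\}$.
\item The clauses of $\theta(H)$ with $\ell(A)\in\{0,L-1\}$.
\end{enumerate}

\medskip\noindent\emph{The size.}
The expected numbers of the clauses of kinds 1, 4, and 5 are
$O(\epsilon)\binom nk$. A set $A$ has at most $r/p+r^{3/5}+1$ possible heads
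of type $j(A)$ with a balanced rest. By (\ref{eq:tau}), it has at most
$1+O(\epsilon)$ such clauses of kind 2 in expectation.

Since $k<d/\epsilon$, with probability $1-o(1)$ we have $|A_j|=k/p+o(d)$
and $|X_j\setminus A|=d/p+o(d)$ for all $j$. Given the types, the color
$\gamma(A)$ is uniform and independent of the randomly permuted sets
$M_\gamma$. By Proposition~\ref{prop:acyclic}, the set $A$ is served with
probability at least $\min\{1,(d+1)/(k+1)\}-\epsilon-o(1)$. This bounds the
number of the clauses of kind 3, and altogether
$$
\E\,|\phi|\le
\left(2-\min\left\{1,\frac{d+1}{k+1}\right\}+O(\epsilon)\right)\binom nk\;.
$$

\medskip\noindent\emph{Propagation.}
Let $B$ be a $(k-1)$-set and $w=X\setminus B$. By
Lemma~\ref{lem:sufficient}, it suffices to show that $G(\phi,B,\emptyset)$
is strongly connected. If $w$ is not rich, this follows from the clauses of
kind 1. If $\ell(B)=L-1$, it follows from the clauses of kind 5. So, let
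$w$ be rich and $\ell(B)\le L-2$.

Let $\xi=\zeta-\ell(B)$. Both $\xi$ and $\xi-1$ are primitive roots. If $h$
has a type $i\in\Z_q$, then
$$
j(B+h)=\pi(i)\;,\qquad\text{where}\quad\pi(i)=\frac{t(B)+i}{\xi}\;.
$$
The map $\pi$ has the fixed point $j^*=t(B)/(\xi-1)$ and permutes the other
elements of $\Z_q$ in a single cycle. Call these other types
\emph{regular}. If $h$ is spare, then $\ell(B+h)=\ell(B)+1$, so
$j(B+h)=j^*$. The hub is strongly connected and contains all vertices of at
least one regular type.

We first show that every vertex $b$ can be reached from the hub. Let $b$
have a type $j\in\Z_q$. Let $i=\pi^{-1}(j)$, if $j$ is regular, and $i=*$,
if $j=j^*$. In both cases $i\ne j$, and every $h\in w_i$ satisfies
$j(B+h)=j$ and $(B+h)_j=B_j$. By Proposition~\ref{prop:lists}(b) applied to
$w-b$, some $h\in w_i$ has $\kappa(B_j,b)+\tau\in S_{-j}(w-b-h)$. This gives
an edge $h\to b$ of kind 2. If $b$ is spare, then the clauses of kind 4
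give edges to $b$ from two different types in $\Z_q$, and one of them is
regular. So, going against the edges from any vertex, we get to a regular
type and then follow $\pi^{-1}$ to the hub.

Next, we show that every vertex $h$ can reach the hub. Let $A=B+h$ and
$j=j(A)$. If $b$ has type $j$, then $S_{-j}(I)=S_{-j}(X\setminus A)$ by
Proposition~\ref{prop:lists}(a). Hence, every arrow $(A_j,b)$ of color
$\gamma(A)$ gives an edge $h\to b$ of kind 2. Such an arrow exists, if
$|X_j\setminus A|\ge N$. Otherwise, all the sets $w-h-b$ are unbalanced and
$h$ has edges to all other vertices. In both cases, $h$ has an edge to a
vertex of type $j(B+h)$. So, the vertices of regular types reach the hub by
following $\pi$, and the spare vertices have edges to type $j^*$.

It remains to leave the type $j^*$. For all $h$ of this type, the color
$\gamma=\gamma(B+h)$ is the same, since $S_{-j^*}$ ignores the type $j^*$.
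If $B+h$ is served, then there is an edge $h\to b$ with
$(B_{j^*}+h,b)\in M_\gamma$. Since $M_\gamma$ is acyclic, following such
edges leads to a vertex $h'$ for which $B+h'$ is not served. The clause of
kind 3 gives an edge from $h'$ to the regular type $j^*+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:horn}]
The lower bound follows from Proposition~\ref{prop:lower}. By
Lemma~\ref{lem:union}, $\pc(f)\le\sum_g\pc(f_g)$. The set of all prime
implicates is PC, so $\pc(f_g)\le P(g)$, which is equal to $\Lambda(g)$ if
$g$ is not inner.

Let $\epsilon_d$ be the supremum of $\pc(f_g)/\Lambda(g)-1$ over all inner
gaps with the parameter $d$, for all $n$. Since $P(g)\le(d+1)\Lambda(g)$, we
have $0\le\epsilon_d\le d$. Negating all variables exchanges $a$ and $c$, so
every inner gap is covered by Proposition~\ref{prop:general} or
Proposition~\ref{prop:horn}. Together, they give $\epsilon_d\to0$. The
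corollary is the case of a single gap with parameters $(k,n-k-1,1)$.
\end{proof}

\section{Conclusion and further research}
\label{sec:conclusion}

For a symmetric function whose inner gaps are all long, the minimum size of
a PC formula is asymptotically determined by two local requirements. Every
assignment with an implied literal needs a clause to start the propagation,
and in the Horn case and its dual, two clauses must not depend only on each
other. The global requirement that UCP always runs to the end costs only a
factor $1+o(1)$.

For inner gaps of bounded length, Theorem~\ref{thm:main} is tight only up
to a constant factor. For each positive part, the rests of the clauses have
to form a {\Turan} system of $d$-sets, so the exact constants are likely to
involve {\Turan} densities, which are unknown for $d\ge3$. Our proof makes
$\epsilon_d$ tend to $0$ very slowly, and it would be interesting to know
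whether $\epsilon_d\le d^{-\Omega(1)}$. It is also open whether formulas of
asymptotically minimum size can be described explicitly.

\end{document}
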